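# Clustering on Sliding Windows without Bounded Costs: The Price of Rereading

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman, Lang, Levin and Monemizadeh gave a polylogarithmic-space bicriteria approximation for $k$-median on sliding windows, assuming that the optimal cost is polynomially bounded. Without that assumption, they proved that space linear in the window size $W$ is necessary. Insertion-only streams need no such assumption. We measure this gap by keeping the window in read-only storage, which is not counted as memory, and asking how often an algorithm must reread it.

For every fixed integer $r\ge0$, we maintain a constant-factor approximation with $r$ rereads per update on average and
$$O\big(k\log^2W\cdot\min\{W/k,\ \log(W\Delta)\}^{1/(r+1)}\big)$$
words of memory, where nonzero distances lie in $[1,\Delta]$. Our main result is a lower bound in bits that matches this up to factors polylogarithmic in $W$. It holds for $k\ge2$ and error probability at most $1/(2r+2)$, once $W/k$ and $\log\Delta/\log W$ exceed a constant. For unrestricted distances and $2\le k\le\sqrt W$, memory $k\,\mathrm{polylog}\,W$ requires $\Theta(\log W/\log\log W)$ rereads per update.

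The upper bound for unrestricted distances applies, with no loss in accuracy, to every insertion-only algorithm for a problem on multisets. The lower bound method also shows that computing the diameters of $n$ consecutive length-$n$ windows of integers, in any order, takes $\Theta(n\log n/\log S)$ reads with $S$ bits of memory, for $\log^3n\le S\le n$.

## 1 Introduction

The $k$-median problem asks for $k$ centers that minimize the total distance from the data points to their nearest centers. If $n$ points arrive in a stream and none is removed, a constant-factor approximation can be maintained in $O(k\log^2n)$ words, whatever the distances are [12].

In the sliding window model [14], only the latest $W$ points count. Babcock, Datar, Motwani and O'Callaghan [2] asked whether polylogarithmic space suffices there too. Braverman, Lang, Levin and Monemizadeh [8] gave a two-sided answer. If the optimal cost is polynomial in $W$, in units of the smallest distance, then polylogarithmic space suffices for a solution with $2k$ centers. If not, any approximation needs $\Omega(W)$ bits, even for two centers on a line. Later algorithms therefore depend on such a bound or on the aspect ratio $\Delta$.

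That lower bound is a reduction from counting the ones in a window exactly. Exact counting becomes trivial if the algorithm sees each item a second time, as it expires. A second look is often available, since recent records may sit in an append-only log while the working memory of each query is small. This leads to the following question.

> How often must a sliding window algorithm look at its input again in order to do what an insertion-only algorithm does?

### 1.1 Our Contribution

We let the algorithm *reread* any point of the window at unit cost, and we call the expected number of rereads per update its *rate*. Rate zero is the usual model. Upper bounds on memory count words, and lower bounds count bits.

**A lossless simulation.** Any insertion-only algorithm that uses $s\le W$ words for a problem on multisets can be run on sliding windows with $r$ rereads per update and $O((r+1)s(W/s)^{1/(r+1)})$ words (Theorem 5). Its approximation ratio and error probability are unchanged. No smoothness, boundedness or mergeability is required. For constant-factor $k$-median, a second algorithm replaces $W/s$ by $\log(W\Delta)$ (Theorem 7).

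**A matching lower bound.** Our main result is Theorem 11. It shows that, for fixed $r$ and small constant error, these bounds are essentially optimal for $k\ge2$ (Corollary 15). Thus 2-median on a line is, up to polylogarithmic factors, as hard as any multiset problem with a polylogarithmic-space insertion-only algorithm. The theorem allows adaptive random access, any approximation ratio, extra centers, and free access to expired points. In particular, the linear lower bound of [8] survives explicit deletions.

We also obtain the leading constant. Fix $k\ge2$ and $\tau,\delta\in(0,1)$, and leave the distances unrestricted. With memory $W^\tau\,\mathrm{polylog}\,W$ and error probability $\delta$, the optimal rate for a sufficiently large constant approximation ratio is
$$(1-\delta)\big(\lceil1/\tau\rceil-1\big)\pm o(1).$$
With memory $k\,\mathrm{polylog}\,W$, error $1/3$ and $2\le k\le\sqrt W$, it is $\Theta(\log W/\log\log W)$. Both statements are in Corollary 16.

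**Time-space tradeoffs for basic window statistics.** The lower bound for $k=2$ also holds for the exact maximum of a window. For the exact diameter, that is, the maximum minus the minimum, we prove a tight tradeoff even when the whole input is available in advance and the windows may be answered in any order (Theorem 17).

The lower bound hides rare far-away points at several time scales. Memory can record only a few of them, so each scale forces another scan of nearly all the data. The scans for different scales must occur at different times, and so their costs add.

### 1.2 Related Work

The algorithm of [8] extends the smooth histograms of Braverman and Ostrovsky [11]. Later work removed the extra centers [9], made the dependence on $k$ linear [6], and reached ratio $1+\epsilon$ in Euclidean space with near-optimal coresets [21]. Optimal ratios for $k$-center were recently obtained in [16], again with space depending on $\log\Delta$. Table 1 lists the results for $k$-median.

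| Reference | Rate | Costs or distances | Ratio | Memory |
|---|---|---|---|---|
| [2] | 0 | polynomial | $2^{O(1/\tau)}$ | $O(k\tau^{-4}W^{2\tau}\log^2W)$ |
| [8] | 0 | polynomial | 35, with $2k$ centers | $\tilde O(k^2)$ |
| [9] | 0 | polynomial | $O(1)$ | $O(k^3\log^6W)$ |
| [6] | 0 | aspect ratio $\Delta$ | $O(1)$ | $k\,\mathrm{polylog}(W\Delta)$ |
| [21] | 0 | grid $[\Delta]^d$ | $1+\epsilon$ | $k\,\mathrm{poly}(\epsilon^{-1}\log(W\Delta))$ |
| [8] | 0 | unrestricted | any | $\Omega(W)$ bits |
| Corollary 10 | $r$ | aspect ratio $\Delta\le\infty$ | $O(1)$ | $\tilde O(k\min\{W/k,\log\Delta\}^{1/(r+1)})$ |
| Corollary 15 | $r$ | aspect ratio $\Delta\le\infty$ | $\mathrm{poly}(W)$ | $\tilde\Omega(k\min\{W/k,\log\Delta\}^{1/(r+1)})$ bits |

Table 1: $k$-median on sliding windows. Here $r$ is fixed and tildes hide powers of $\log W$. The last row is subject to the conditions of Corollary 15.

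Beame, Clifford and Machmouchi [4] studied sliding windows with read-only input. They proved quadratic time-space lower bounds for frequency moments and the median, and computed all window maxima in $O(n\log n)$ time and logarithmic space. Upper bounds of the form $O(n\log n/\log S)$ are known for stack algorithms [3] and for nearest larger neighbors [1]. The latter paper also has a lower bound for pointer machines. We know of no earlier superlinear lower bound for window maxima or diameters when computation is unrestricted.

Several of our ideas have predecessors.

- Theorem 5 combines recursive checkpointing [5, 17] with the standard way of avoiding deletions whose order is known [15, 20]. What matters here is its exact number of rereads.
- Theorem 7 uses Meyerson's algorithm [18], a high-probability analysis in the spirit of [10], and the restarting scheme of [6].
- The lower bound borrows geometrically spaced points from [8], a union bound over memory states from Borodin and Cook [7], and the charging of reads to a tree over time from Pătraşcu and Demaine [19].

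**Outline.** Section 2 defines the model. Section 3 gives the two algorithms, and Section 4 proves the lower bounds.

## 2 Preliminaries

Logarithms are to base 2. An interval $[a,b]$ of indices also denotes the multiset of stream points with those indices.

### 2.1 Clustering Problems

Let $(X,d)$ be a metric space. The *aspect ratio* of a set of points is its largest distance divided by its smallest nonzero distance.

**Definition 1 (Clustering and approximation).** For a multiset $P$, a set $C\subseteq X$ and $z>0$, let $\mathrm{COST}_z(P,C)=\sum_{p\in P}d(p,C)^z$. Let $\mathrm{OPT}_z(P)$ be the infimum of this cost over $|C|\le k$. An *$(\alpha,\beta)$-approximation* is a set of at most $\beta k$ centers with cost at most $\alpha\,\mathrm{OPT}_z(P)$.

The cases $z=1$ and $z=2$ are $k$-median and $k$-means. We omit $z$ and $\beta$ when they equal 1. Centers may be any points of $X$, including expired ones, so $\mathrm{OPT}$ is monotone in $P$. Our lower bounds also hold if the optimum must use centers from $P$.

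### 2.2 Sliding Windows with Rereads

**Definition 2 (Rate and error).** At step $t=0,1,\dots$ the algorithm receives $p_t$ and must answer for the window $[\max\{u,0\},t]$, where $u=t-W+1$. Before answering, it may adaptively request points of the window by index. Each request is a *reread*.

The *rate* is the supremum, over streams, of the expected number of rereads divided by the length of the stream. The algorithm has *error* $\delta$ if, for every fixed stream and step, its answer is invalid with probability at most $\delta$.

In upper bounds, a word holds a point, a number such as a distance or a cost, or an $O(\log W)$-bit integer.

In the sliding window lower bounds, we count only the $S$ bits carried from one step to the next. The algorithm knows $t$, has a free random string, may compute without limit within a step, and may read expired points for free.

### 2.3 Two Known Tools

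**Theorem 3 ([12]).** *An insertion-only algorithm with $O(k\log^2W)$ words finds an $O(1)$-approximation for metric $k$-median on any stream of at most $W$ points, with failure probability $o(1)$ as $W\to\infty$. No bound on the aspect ratio is needed.*

**Theorem 4 (Exponential histograms [14]).** *A stream of at most $W$ bits can be summarized deterministically in $O(\log W)$ words so that, for any suffix containing $n$ ones, the summary yields an integer in $[n/2,n]$.*

## 3 Algorithms with Few Rereads

We begin with the general simulation.

**Theorem 5.** *Consider a problem whose valid answers depend only on the multiset of input items, each of which fits in a word. Suppose that an insertion-only algorithm $\mathcal A$ solves it on streams of at most $W$ items, with $s\le W$ words and error $\delta$. Then for every integer $r\ge0$ there is a sliding window algorithm with error $\delta$ that makes at most $r$ rereads in each step and uses $O((r+1)\,s\,(W/s)^{1/(r+1)})$ words.*

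**Overview of Algorithm 1.** Put $b=\max\{2,\lceil(W/s)^{1/(r+1)}\rceil\}$ and $\ell_j=sb^j$. If $W\le3sb$, which includes the case $r=0$, we store the window and run $\mathcal A$ on it. Otherwise we keep $b$ and, if necessary, decrease $r$ until $3\ell_r<W$. Afterwards $r\ge1$ and $W\le3b\ell_r$.

A *cut* is a nonnegative multiple of $s$. It is a *top cut* if $\ell_r$ divides it. Any other cut $v$ has a *rank*, the least $j$ such that $\ell_j\nmid v$. For a cut $v$ of rank $j$, let $v^+$ be the least multiple of $\ell_j$ above $v$.

For each cut $v$ we eventually build a copy $\mathcal A_v$ of $\mathcal A$. It is *complete* at step $t$ if it has received exactly $p_v,\dots,p_t$, in some order. Copies for top cuts start when their first point arrives. Copies of rank $j$ are built by *head $j$*, which reads $2\ell_j$ positions ahead of the oldest point.

**Algorithm 1.** At step $t$, with $u=t-W+1$:

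1. If $t$ is a top cut, start a fresh copy $\mathcal A_t$. Feed $p_t$ to every copy.
2. For $j=r,\dots,1$, let $x=u+2\ell_j$. If $x\ge0$:
   - Reread $p_x$. If $j=1$, also put it in a buffer.
   - If $x$ is a cut of rank $j$, create $\mathcal A_x$ as a clone of $\mathcal A_{x^+}$.
   - Feed $p_x$ to every $\mathcal A_v$ with $v$ of rank $j$ and $v\le x<v^+$.
3. Discard the copies and buffered points with index below $u$.
4. Let $v$ be the least cut with $v\ge u$. Clone $\mathcal A_v$, feed the clone the buffered points with index below $v$, and return its answer.

**Analysis.** The main point is that the copies are ready in time.

**Lemma 6.** *Whenever Algorithm 1 clones a copy, that copy exists and is complete.*

*Proof.* We use induction on the sequence of operations. A copy for a top cut is always complete. Suppose that $\mathcal A_v$, of rank $j$, was cloned from a complete copy. It receives $p_v,\dots,p_{v^+-1}$ from head $j$ and all new arrivals from line 1. So it is complete from the moment head $j$ has read $p_{v^+-1}$.

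Consider a cloning in line 2, and put $y=x^+$. Then $u\le y\le u+3\ell_j\le t$, so $\mathcal A_y$ exists if $y$ is a top cut. Otherwise $y$ has some rank $i>j$. No multiple of $\ell_i$ lies in $(x,y]$, so
$$y^+\le x+\ell_i=u+2\ell_j+\ell_i\le u+2\ell_i .$$
Head $i$ has already reached this position, so $\mathcal A_y$ is complete.

In line 4 we have $v\le t$, which settles the case of a top cut. If $v$ has rank $j$, then no multiple of $\ell_j$ lies in $[u,v]$. Hence $v^+\le u+\ell_j$, and head $j$ has passed $v^+$. ∎

*Proof of Theorem 5.* The buffer holds the points of $[\max\{u,0\},u+2\ell_1]$. By Lemma 6, the clone in line 4 has therefore received exactly the window. Traced back through its clonings, its history is one run of $\mathcal A$ on an ordering of the window that does not depend on the random coins. It fails with probability at most $\delta$.

At any time there are $O(b)$ copies for top cuts, $O(b)$ copies of each rank, and $O(sb)$ buffered points. This is $O((r+1)sb)$ words. ∎

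When the aspect ratio is bounded, it can be better to subdivide the range of costs than to subdivide time evenly.

**Theorem 7.** *Suppose that all nonzero distances lie in $[1,\Delta]$, where $\Delta$ is known and $\log\Delta\le W$. For every integer $0\le r\le\log W$ there is an $O(1)$-approximation algorithm for $k$-median with error $o(1)$ that rereads each point at most $r$ times and uses $O\big((r+1)\,k\log^2W\cdot(\log(W\Delta))^{1/(r+1)}\big)$ words.*

**Overview of Algorithm 2.** The basic step is a scan of an interval $I$ of at most $W$ points, with an integer exponent $e\ge0$. Put
$$G=2^e,\qquad g=k(\lceil\log W\rceil+1)+5\ln W,\qquad f=G/g.$$
The scan divides $I$ into consecutive *segments*. A segment starts with an empty set $F$. Each point $p$ joins $F$ with probability $\pi_p=\min\{1,d(p,F)/f\}$, where $d(p,\emptyset)=\infty$, and is then assigned to its nearest member of $F$. The segment *closes* after the first point at which $\sum\pi_p>6g$ or $|F|>13g$. Each member of $F$ keeps a histogram (Theorem 4) of the indices assigned to it.

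The *sketch* consists of the last closed segment, if there is one, and the open segment. It *covers* their indices, which form a suffix of $I$. Its *movement* is the total distance from these points to their assigned centers.

**Lemma 8.** *A sketch uses $O(k\log^2W)$ words. Its movement is at most $14G$, and is zero if $e=0$. Call a multiset cheap if some $k$ centers serve it at cost at most $G$. Conditioned on the past, a new segment closes while it is cheap with probability at most $2W^{-5}$.*

*Proof.* The size bound is immediate. A point that does not join $F$ has $\pi_p<1$ and moves by $f\pi_p$. So a segment has movement at most $f(6g+1)\le7G$. If $e=0$, such a point moves by less than $1$, and hence not at all.

For the last claim, take the longest cheap prefix of the remaining points, with centers $C$. Imagine that the segment processes all of it without closing. Group its points by their nearest center in $C$ and by the least integer $i\ge0$ with $d(p,C)\le2^iG/W$. There are at most $k(\lceil\log W\rceil+1)$ groups.

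Call $p$ *late* if $F$ contains a member of its group when $p$ is read, and *early* otherwise. A late point has $d(p,F)\le3d(p,C)+G/W$. Late points therefore contribute at most $4G/f=4g$ to $\sum\pi_p$.

Let $\xi_p$ indicate that $p$ joins $F$. Given the past, $\mathbb E\,e^{-\xi_p}\le e^{-\pi_p/2}$ and $\mathbb E\,e^{\xi_p}\le e^{2\pi_p}$. By Markov's inequality, each of the bounds
$$\sum_{\text{early }p}(\pi_p/2-\xi_p)\le5\ln W,\qquad \sum_p(\xi_p-2\pi_p)\le5\ln W$$
fails with probability at most $W^{-5}$. At most one early point of each group joins $F$, so the first bound gives $\sum_{\text{early}}\pi_p\le2g$. Thus $\sum\pi_p\le6g$, and the second bound gives $|F|\le13g$. Both quantities only increase, so the segment does not close within the prefix. ∎

**Algorithm 2.** Put $h=r+1$ and $b=\lceil(1+\log(W\Delta))^{1/h}\rceil$. Divide the stream into *epochs* of $W$ points. The points of the unfinished epoch are fed to a copy of the algorithm of Theorem 3, which answers by itself until the first epoch ends.

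Afterwards, the oldest index $u$ of the window lies in a finished epoch $E$. Put $I_0=E$ and $a_0=-1$. For each depth $j=0,\dots,h-1$:

1. Scan $I_j$ once, with fresh coins, building $b$ sketches in parallel. Sketch $i\in\{1,\dots,b\}$ has exponent $a_j+ib^{h-1-j}$.
2. For $v\in I_j$, let $i(v)$ be the least $i<b$ such that sketch $i$ covers $v$. If there is none, let $i(v)=b$.
3. Put $I_{j+1}=\{v\in I_j:i(v)=i(u)\}$ and $a_{j+1}=a_j+(i(u)-1)b^{h-1-j}$.

Since sketches cover suffixes, $i(v)$ is nonincreasing and $I_{j+1}$ is an interval. The scan of $I_0$ is made as the epoch arrives. For $1\le j\le r$, the scan of $I_j$ is made only when $u$ enters $I_j$. The sketches of an interval are kept until $u$ leaves it.

**Analysis.** At each depth, the intervals scanned in an epoch are disjoint. So an epoch gives rise to at most $hbW$ segments. By Lemma 8, with probability $1-o(1)$ none of them closes while cheap.

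**Lemma 9.** *If no segment of $E$ closes while cheap, then $[u,\max E]$ splits into suffixes of stored sketches whose total movement is at most $56\,\mathrm{OPT}([u,\max E])$.*

*Proof.* We use three facts.

(i) *Either $a_j=-1$ or $\mathrm{OPT}([u,\max E])\ge2^{a_j}$.* Suppose that $a_{j+1}>a_j$. Then sketch $i(u)-1$ of depth $j$, whose exponent is $a_{j+1}$, does not cover $u$. So it has a closed segment after $u$, and this segment is not cheap.

(ii) *For $1\le j\le h$, some sketch of depth less than $j$ has exponent $a_j+b^{h-j}$ and covers $u$.* If $i(u)<b$ at depth $j-1$, take sketch $i(u)$. If $i(u)=b$ and $j>1$, the required exponent is the same as for $j-1$. If $i(u)=b$ and $j=1$, take sketch $b$. Its exponent is $b^h-1\ge\log(W\Delta)$, so all of $E$ is cheap and is covered.

(iii) *If $I_j$ has points after $I_{j+1}$, they are all covered by one sketch of depth $j$ with exponent in $(a_j,a_{j+1}]$.* Indeed, the first such index $v$ has $i(v)<i(u)$, and we take sketch $i(v)$.

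Apply (ii) with $j=h$. It gives a sketch of exponent $a_h+1$ and some depth $j^*$ that covers $[u,\max I_{j^*}]$. Cover the rest of $E$ by applying (iii) for each $j<j^*$.

The exponents used are distinct and at most $a_h+1$. If $a_h=-1$, only exponent $0$ occurs and the movement is zero. Otherwise the movement is at most $14\cdot2^{a_h+2}$, and (i) finishes the proof. ∎

*Proof of Theorem 7.* Let $P$ be the window. Let $P'$ result from moving its points in $E$ to their assigned centers, using the sketches of Lemma 9. The total movement is $\mu\le56\,\mathrm{OPT}(P)$.

To answer, clone the insertion-only copy and feed it each of these centers, with the multiplicity reported by its histogram. The clone has received a multiset $P''$ of at most $W$ points such that, for every $C$,
$$\tfrac12\mathrm{COST}(P',C)\le\mathrm{COST}(P'',C)\le\mathrm{COST}(P',C).$$
An $\alpha$-approximation for $P''$ therefore costs at most $\mu+2\alpha(\mathrm{OPT}(P)+\mu)=O(\mathrm{OPT}(P))$ on $P$.

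Each point is reread at most once at each of the depths $1,\dots,r$. At most $(h+1)b$ sketches are stored, which gives the memory bound. ∎

Taking the better of Theorem 7 and the combination of Theorems 3 and 5, we obtain the following.

**Corollary 10.** *For fixed $r\ge0$ and nonzero distances in $[1,\Delta]$, metric $k$-median has an $O(1)$-approximation algorithm with error $o(1)$, rate at most $r$, and $O(k\log^2W\cdot\min\{W/k,\log(W\Delta)\}^{1/(r+1)})$ words. The bound with $W/k$ needs no assumption on the distances.*

## 4 Lower Bounds on Rereading

We now prove the main result. It says that memory somewhat below $k(W/k)^{1/h}$ forces about $h$ rereads per point when the error is small.

**Theorem 11.** *Fix $z>0$. Let $\alpha,\beta\ge1$, $0\le\delta<1$ and $0<\gamma\le1/2$. Let $k\ge2$, $h\ge1$ and $B\ge1/\gamma$ be integers with $(k-1)B^h\le W$. Every $(\alpha,\beta)$-approximation algorithm for $\mathrm{COST}_z$ on the real line that has error $\delta$ and uses*
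$$S\le\gamma^3(k-1)B/h$$
*bits has rate at least $(1-\delta-10\gamma)h$. This holds already on streams whose aspect ratio satisfies $\log\Delta=O(\gamma^{-1}B^h\log(\alpha\beta W/\gamma))$.*

The proof uses the following game.

**Definition 12 (Needle game).** There are finitely many *cells*, each a set of positions. Independently, each cell contains a *needle* with probability $q$. The needle has a uniform position in the cell and an independent uniform *label* in $\{1,\dots,M\}$.

A deterministic player makes two kinds of moves, adaptively.

- It may *probe* a position of a cell. It learns whether the needle is there and, if so, its label.
- It may *close* a cell, at most once, by announcing a set $\Lambda$ of labels. It then learns the whole content of the cell.

A closed cell is a *miss* if it has a needle whose label is not in $\Lambda$. Let $\theta$ be the fraction of its positions probed before closing. The *risk* of the cell is $0$ if a probe found its needle, and $(1-\theta)(1-|\Lambda|/M)$ otherwise.

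**Lemma 13.** *Let $Y$ be the total risk and $Z$ the number of misses. For every player and every $\lambda>0$,*
$$\mathbb E\exp\big((1-e^{-\lambda})qY-\lambda Z\big)\le1 .$$
*Consequently, $\Pr[Z=0\text{ and }Y\ge y]\le e^{-qy}$.*

*Proof.* Each observation concerns one cell, so the cells remain independent given the history. Suppose that a cell is being closed and no probe has found a needle in it. It is a miss with conditional probability
$$\frac{q(1-\theta)(1-|\Lambda|/M)}{1-q\theta}.$$
So at every closing, the conditional probability of a miss is at least $q$ times the risk. If $\xi$ indicates a miss, then
$$\mathbb E[e^{-\lambda\xi}\mid\text{history}]\le\exp\big(-(1-e^{-\lambda})q\cdot\text{risk}\big).$$
Applying this to the closings in turn proves the first claim. For the second, let $\lambda\to\infty$ and use Markov's inequality. ∎

**The hard stream.** Put
$$\kappa=k-1,\quad q=\gamma/h,\quad M=\lceil2\beta/\gamma\rceil,\quad R=h\kappa M,\quad\varphi=3R(\alpha W)^{1/z},\quad\ell=\lfloor W/(\kappa B^h)\rfloor.$$
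A *block* of level $h$ has length $\kappa\ell B^h$, which lies in $(W/2,W]$. The stream consists of $\lceil2/\gamma\rceil$ such blocks followed by $W$ further positions. The blocks occupy at least a $1-\gamma$ fraction of the stream.

Each block of level $j+1\ge1$ splits into $B$ consecutive equal blocks of level $j$, its *children*. Separately, each block of level $j<h$ is divided into $\kappa$ cells of length $\ell B^j$. All cells receive needles as in Definition 12.

For a block $J$, let $e(J)$ be the number of level-0 blocks before it. Number the triples (level, cell number within the block, label) by $1,\dots,R$. A needle of $J$ whose triple has number $c$ is represented by the real point $c\,\varphi^{-e(J)}$. A position holds the point of its needle. If it has several needles, we use the one of highest level, and if it has none, it holds $0$.

All points lie in $[0,R]$, and $R\le\varphi/3$. Distinct points differ by at least $\frac23\varphi^{-\max_J e(J)}$. Hence $\log\Delta\le\lceil2/\gamma\rceil B^h\log\varphi$, as the theorem claims.

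Let $J$ be a block of level less than $h$, and consider the answer for the window that begins at $\min J$. We say that a center *names* a cell of $J$ and a label if it lies within $\varphi^{-e(J)}/3$ of the corresponding point. These points are at least $\varphi^{-e(J)}$ apart, so a center names at most one such pair.

**Lemma 14.** *For each cell, the probability that it has a needle whose label is not named is at most $q(\delta+2\gamma)$.*

*Proof.* Let the cell belong to $J$, and put $u=\min J$ and $e=e(J)$. Call its needle *exposed* if both of the following hold:

- No other needle has the same position.
- The blocks containing $u$ have at most $\kappa-1$ other needles of their own.

Condition on the cell having a needle. Its position lies in one cell of each other level, so the first condition fails with probability at most $hq=\gamma$. The blocks containing $u$ have $h\kappa$ cells in total. By Markov's inequality, the second condition fails with probability at most $h\kappa q/\kappa=\gamma$.

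Suppose that the needle is exposed. The window beginning at $u$ contains $J$, and hence the needle's point. It has at most $\kappa$ points that come from needles of blocks containing $u$. Every other point is $0$ or comes from a block that starts after $u$, and so lies in $[0,R\varphi^{-e-1}]$. Take the former points and one of the latter as centers. This gives
$$\alpha\,\mathrm{OPT}_z\le\alpha W(R\varphi^{-e-1})^z=(\varphi^{-e}/3)^z.$$
So every valid answer names the needle. For each fixed stream, the answer is invalid with probability at most $\delta$. ∎

*Proof of Theorem 11.* Let $V$ be a block of level at least 1, and let $J$ be a child of $V$. We *charge* a reread of a position $x\in J$ to $V$ if it is made at a step whose window begins at an index $u$ with
$$\min V<u\le\min J.$$
In that case $V$ is the smallest block containing both $u-1$ and $x$, so no reread is charged twice. We show that the expected charge to $V$ is at least $(1-\delta-9\gamma)|V|$.

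Consider the needle game on the $(B-1)\kappa$ cells of the children of $V$ other than the first. Fix the algorithm's random string and the contents of all other cells.

Each memory state $\sigma$ defines a player. It runs the algorithm from $\sigma$, starting just after the step whose window begins at $\min V$. After the answer for the window beginning at $\min J$, it closes each cell of the child $J$ and announces the labels named for that cell.

This simulation is possible for the following reasons.

- Since $|V|\le W$, new arrivals lie beyond $V$ and are fixed.
- Expired points depend only on fixed or closed cells.
- A reread within a cell that is still open takes one probe, and is charged to $V$.

Let $Y_\sigma$ and $Z_\sigma$ be the total risk and the number of misses of this player. Let $Y$ and $Z$ be their values for the state that the algorithm actually reaches. That state depends on the needles, but it has at most $2^S$ possible values. Lemma 13 with $\lambda=\gamma$ gives
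$$\mathbb E\exp\big((1-e^{-\gamma})qY-\gamma Z\big)\le\sum_\sigma\mathbb E\exp\big((1-e^{-\gamma})qY_\sigma-\gamma Z_\sigma\big)\le2^S .$$
Now average over what was fixed and apply Jensen's inequality. Using $1-e^{-\gamma}\ge\gamma/(1+\gamma)$, Lemma 14 and the bound on $S$, we get
$$\mathbb EY\le(1+\gamma)\Big(\frac{\mathbb EZ}q+\frac S{\gamma q}\Big)\le(1+\gamma)(\delta+3\gamma)\kappa B\le(\delta+6\gamma)\kappa B. \tag{1}$$

On the other hand, the risk of a cell is at least
$$1-\theta-|\Lambda|/M-\mathbf 1[\text{the cell has a needle}].$$
There are at least $(1-\gamma)\kappa B$ cells, and each has a needle with probability $q\le\gamma$. The sets announced for one child have total size at most $\beta k\le\gamma\kappa M$. Therefore
$$\mathbb EY\ge(1-3\gamma)\kappa B-\mathbb E\sum_{\text{cells}}\theta. \tag{2}$$

By (1) and (2), $\mathbb E\sum\theta\ge(1-\delta-9\gamma)\kappa B$. Each cell has $|V|/(\kappa B)$ positions, which proves the claimed charge.

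Finally, sum over the blocks of levels $1,\dots,h$. Each level covers at least a $1-\gamma$ fraction of the stream. So the expected number of rereads per point is at least $(1-\delta-10\gamma)h$, and some fixed stream attains this bound. ∎

We next choose parameters to match Section 3. For fixed $\gamma$ and $\beta\le\mathrm{poly}(W)$, the hard stream uses only $\mathrm{poly}(W)$ possible points. Thus the bounds below do not come from points with long descriptions.

**Corollary 15.** *Fix an integer $r\ge0$ and let $k\ge2$. Suppose that*
$$m=\min\Big\{\frac Wk,\ \frac{\log\Delta}{\log(\alpha\beta W)}\Big\}$$
*exceeds a constant depending on $r$. Consider $k$-median on a line with nonzero distances in $[1,\Delta]$. Every $(\alpha,\beta)$-approximation algorithm with rate at most $r$ and error at most $1/(2r+2)$ uses $\Omega(km^{1/(r+1)})$ bits.*

*Proof.* Take $h=r+1$, $\gamma=1/(21h)$ and $B=\lfloor(cm)^{1/h}\rfloor$, where $c>0$ is a small constant depending on $r$. After rescaling, the hard stream has its nonzero distances in $[1,\Delta]$. If $S\le\gamma^3(k-1)B/h$, then Theorem 11 gives rate at least $h-\frac12-\frac{10}{21}>r$. ∎

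**Corollary 16.** *Consider metric $k$-median with unrestricted distances.*

*(a) Fix $k\ge2$ and $\tau,\delta\in(0,1)$, and put $h=\lceil1/\tau\rceil-1$. There is an $O(1)$-approximation algorithm with error $\delta$, $O(W^\tau\log^2W)$ words and rate $(1-\delta)h+o(1)$. Every algorithm with a finite ratio, error $\delta$ and $W^\tau\,\mathrm{polylog}\,W$ bits has rate at least $(1-\delta)h-o(1)$.*

*(b) Let $2\le k\le\sqrt W$. There is an $O(1)$-approximation algorithm with error $o(1)$, $O(k\log^4W)$ words and rate $O(\log W/\log\log W)$. Every algorithm with a finite ratio, error $1/3$ and $k\,\mathrm{polylog}\,W$ bits has rate $\Omega(\log W/\log\log W)$.*

*Proof.* (a) Use Corollary 10 with $r=h$, and let $\delta'=o(1)$ be its error. At the start, decide with probability $\delta-\delta'$ to make no rereads and answer arbitrarily. This gives the upper bound. For the lower bound, take $B=\lfloor(W/k)^{1/h}\rfloor$. Since $\tau<1/h$, Theorem 11 applies for every fixed $\gamma$ once $W$ is large.

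(b) For the upper bound, use Theorems 3 and 5 with $r=\lceil\log W/\log\log W\rceil$. If $S\le k\log^cW$, apply Theorem 11 with $\gamma=1/30$, $B=\lceil2\gamma^{-3}\log^{c+1}W\rceil$ and $h=\lfloor\log_B\sqrt W\rfloor$. The rate is at least $h/3$. ∎

The proof of Theorem 11 has two immediate extensions.

- It uses only the triangle inequality for the algorithm's centers. So it holds in every metric space containing an isometric copy of an interval. As in [8], this includes all Riemannian manifolds of positive dimension.
- When $k=2$, an exposed needle is the maximum of its window. Treating a reported maximum as a center gives the same bound for the exact window maximum. Replacing each possible point by its rank makes the items integers of $O(\log(W/\gamma))$ bits.

So far, the windows had to be answered in order. Our last theorem drops this requirement, as in the branching program setting of [4].

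The input is a read-only array $y_0,\dots,y_{2n-2}$. A *program* has at most $2^S$ configurations, and each of its steps reads one entry or prints one pair. For every $0\le u<n$, in any order, it must print $u$ together with the diameter of $\{y_u,\dots,y_{u+n-1}\}$. A randomized program is a distribution over programs whose entire output is correct with probability at least $2/3$ on each input.

**Theorem 17.** *For integer entries of absolute value $O(n^2)$ and $\log n\le S\le n$, every randomized program makes $\Omega(n\log n/\log S)$ reads in the worst case. For $\log^3n\le S\le n$ and large $n$, a deterministic program attains this bound.*

*Proof.* For the upper bound, apply Theorem 5 to the algorithm that stores the maximum and the minimum, with $r+1=\lceil4\log n/\log S\rceil$. It makes $O((r+1)n)$ reads and uses $O(S^{1/4}\log^2n)\le S$ bits.

For the lower bound, put
$$H=\lceil\log n\rceil,\quad q=\frac1{100H},\quad M=4,\quad y=\frac{S+\ln(100H)}q,\quad B=\lceil8y+4\rceil,\quad h=\lfloor\log_B(n-1)\rfloor.$$
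Then $\log B=O(\log S)$. If $h=0$, the claim is that $\Omega(n)$ reads are needed, which is already true for detecting one nonzero entry. So assume $h\ge1$, and let $n_0\ge(n-1)/2$ be the largest multiple of $B^h$ below $n$.

*The input.* For $0\le j\le h$, divide $[0,n_0-1]$ into blocks of level $j$ and length $B^j$. Each block of level less than $h$ is a single cell. Let $K\le8n$ be the number of pairs (cell, label). Number these pairs by $1,\dots,K$ in two ways:

- A pair has a larger *left key* if its block starts earlier.
- A pair has a larger *right key* if its block ends later.

In both orders, ties go to the higher level, and remaining ties are broken by label.

For $x<n_0$, let $y_x$ be $K+1$ times the largest left key of a needle at $x$. Let $y_{x+n-1}$ be minus the largest right key of a needle at $x$. All entries not defined by a needle are $0$.

For $u<n_0$, the diameter of window $u$ is $(K+1)a+a'$. Here $a$ is the largest left key at a position $x\ge u$, and $a'$ is the largest right key at a position $x\le u$, with value $0$ if there is none. A printed value thus names at most two pairs.

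Call a block *clear* if no block strictly containing it has a needle of its own. Suppose that a clear block $J$ has its needle at $x$, and let $u\in J$. We claim that the diameter of window $u$ names this needle. If $x\ge u$, a needle at a position at least $u$ with a larger left key would belong to a block that contains $u$ and either starts before $J$ or has a higher level. Such a block strictly contains $J$, which is impossible. The case $x\le u$ is symmetric.

*A typical input.* By averaging, fix a deterministic program that is correct with probability at least $2/3$ on this distribution. Fix a level $j<h$ and the needles of all other levels. This determines which blocks of level $j$ are clear.

Each configuration $\sigma$ defines a player on the cells of level $j$. It runs the program from $\sigma$. When it first prints an index in a clear cell, it closes that cell and announces the at most two labels named for it.

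Apply Lemma 13 and take a union bound over configurations and levels. With probability at least $0.99$, each of these players either has a miss or has total risk below $y$. Also, a position lies in a cell that has a needle with probability at most $hq\le0.01$. So with probability at least $0.98$, at most half of the positions do. Fix an input for which both events hold and the program is correct.

*Counting reads.* Let $V$ be a block of level $j+1$. Let $\sigma$ be the configuration just after the program first prints an index in $V$. The level-$j$ player from $\sigma$ prints only correct values, so it has no miss, and its total risk is below $y$.

Let $c_V$ be the number of clear children of $V$ without a needle of their own. All but at most one of them have their first printed index after $\sigma$. Each of these has risk at least $(1-\theta)/2$. Hence at least $(c_V-1-2y)B^j$ positions $x$ of $V$ are probed after the first output for $V$ and before the first output for the child containing $x$.

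For a fixed $x$, these time intervals are disjoint across levels, so no read is counted twice. At each level $j$, the clear blocks without a needle cover at least $n_0/2$ positions. The total number of reads is therefore at least
$$h\Big(\frac{n_0}2-\frac{(2y+1)n_0}B\Big)\ge\frac{hn_0}4=\Omega\Big(\frac{n\log n}{\log S}\Big).\qquad∎$$
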